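# Extending Monotone Equilibrium Bifunctions from a Closed Convex Set to the Whole Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the bifunctions on a closed convex subset $C$ of a real Hilbert space that satisfy the standard conditions (A1)–(A4) and extend to the whole space with these conditions intact. The criterion is that the values obtained by extrapolation in the second variable have continuous affine majorants in the first. If the equilibrium problem has a solution, a sign condition on these majorants decides whether the solution set can be preserved. An extendable bifunction has a continuous extension if it is continuous and the space is finite dimensional, or if it is uniformly continuous and $C$ is bounded. For a continuous weight $L\ge1$, all such bifunctions with $L(x)$-Lipschitz sections $F(x,\cdot)$ extend if and only if $C$ is affine or $L$ has a continuous affine majorant on $C$.

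## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For $F:C\times C\to\mathbb R$, we write $EP(F)$ for the set of points $x\in C$ with

$$F(x,y)\ge0,\quad\forall y\in C. \tag{1.1}$$

The variational inequality for a mapping $A:C\to H$ is the case

$$F_A(x,y)=\langle Ax,y-x\rangle. \tag{1.2}$$

Since the work of Blum and Oettli [1] and of Combettes and Hirstoaga [2], problem (1.1) has usually been studied under the conditions (A1)–(A4) recalled in Section 2. Let $\mathcal E(C)$ be the class of bifunctions satisfying them.

Peng et al. [3] combined (1.1) with a variational inclusion and a fixed point problem. Building on [3] and on Plubtieng and Punpaeng [4], Plubtieng and Sriprad [5] studied the scheme

$$\begin{gathered}F(u_n,y)+\tfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in H,\\ x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)S_nJ_{M,\lambda}(u_n-\lambda Au_n).\end{gathered} \tag{1.3}$$

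Their main theorem assumes $F\in\mathcal E(H)$. Their Corollary 3.4, offered as a special case that recovers [3], concerns a bifunction on $C\times C$. This raises a question. *When is $F\in\mathcal E(C)$ the restriction of some $G\in\mathcal E(H)$, and when can $G$ have the same solutions?* We call such a $G$ an *extension* of $F$. An indicator function cannot be used, because $G$ must be real valued.

It is not enough that each section $F(x,\cdot)$ extends as a convex function. On the half-plane $\{(s,t):t\ge0\}$, consider

$$F\big((s,t),(s',t')\big)=t\,s'^2-t's^2. \tag{1.4}$$

This bifunction satisfies (A1)–(A4), and every section is convex on the whole plane. For an extension $G$, convexity and monotonicity would give

$$s^2\le G\big((s,0),(0,-1)\big)\le-G\big((0,-1),(s,0)\big),\quad\forall s\in\mathbb R.$$

This is impossible, since the right-hand side is concave in $s$.

The closest earlier results concern bifunctions of special forms. For $F(x,y)=g(y)-g(x)$, the question is that of extending a convex function; see McShane [6], Schulz and Schwartz [7], and Dragomirescu and Ivan [8]. For (1.2) with $A$ of bounded range, the theorem of Debrunner and Flor [9] provides an everywhere defined monotone extension of $A$. Bauschke and Wang [10] construct maximal monotone extensions explicitly and study how small their domains can be. The papers [11–13] associate maximal monotone operators with bifunctions, and Krauss [14] represents maximal monotone operators by skew-symmetric saddle functions, which may take infinite values. We know of no earlier criterion for extending a general member of $\mathcal E(C)$.

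In this paper we show that the obstruction in (1.4), the lack of an affine majorant in the first variable, is the only one. Theorem 3.3 gives an intrinsic necessary and sufficient condition for an extension, with no assumption on the interior or boundedness of $C$. For problems having a solution, it also characterizes the existence of an extension with the same solution set. Theorem 3.4 identifies exactly which continuous bounds $L\ge 1$ on the Lipschitz constants of the sections guarantee an extension. In finite dimensions, all bifunctions (1.2) with Lipschitz monotone $A$ extend if and only if $C$ is affine or contains no line.

## 2. Preliminaries

Let $P_C$ be the metric projection onto $C$ and $d_C$ the distance from $C$. Let $W$ be the affine hull of $C$ and $V$ its closure.

We denote by $\mathcal A$ the space of continuous affine functions $\ell=\langle q,\cdot\rangle+\beta$ on $H$, with $\|\ell\|=\|q\|+|\beta|$. Affine minorants and majorants are always members of $\mathcal A$. We say that $\ell$ *supports* $g$ at $y$ if $\ell\le g$ and $\ell(y)=g(y)$.

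The class $\mathcal E(C)$ is defined by the following conditions, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

In (A3) we use the upper limit, as in [1, 2].

**Lemma 2.1** (See [1, 2]). *Let $F\in\mathcal E(C)$, $r>0$ and $w\in H$. There is exactly one point $u=T_r^Fw\in C$ such that*

$$F(u,y)\ge\tfrac1r\langle w-u,y-u\rangle,\quad\forall y\in C. \tag{2.1}$$

*The mapping $T_r^F$ is firmly nonexpansive, and its fixed point set is $EP(F)$.*

We use the following facts of convex analysis without comment; see [15].

- A proper lower semicontinuous convex function has an affine minorant. If it is finite on $H$, it is continuous.
- A proper convex function that is bounded above near a point is Lipschitz near that point and has a supporting function there.
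- A convex function with $|g|\le M$ on a ball of radius $2\rho$ is $2M/\rho$-Lipschitz on the concentric ball of radius $\rho$.

Every point of $W$ has the form $(1+t)u-tv$ with $u,v\in C$ and $t\ge0$. For $f:C\to\mathbb R$, $w\in W$ and $y\in V$, put

$$\begin{gathered}f^e(w)=\sup\{(1+t)f(u)-tf(v):\ u,v\in C,\ t\ge0,\ (1+t)u-tv=w\},\\ \hat f(y)=\inf_{\varepsilon>0}\ \sup\{f^e(w):\ w\in W,\ \|w-y\|<\varepsilon\}.\end{gathered} \tag{2.2}$$

The first formula is the classical least convex extension [7, 8]. We prove the form that we need.

**Lemma 2.2.** *Let $f:C\to\mathbb R$ be convex and lower semicontinuous.*

1. *If $g:H\to\mathbb R$ is continuous, convex and equal to $f$ on $C$, then $\hat f\le g$ on $V$.*
2. *If $\hat f<\infty$ on $V$, then $\hat f$ is real valued, continuous, convex and equal to $f$ on $C$.*

*Proof.* If $w=(1+t)u-tv$, then $u=(w+tv)/(1+t)$. Convexity therefore gives $f^e\le g$ on $W$, which proves (1). It also gives $f^e=f$ on $C$.

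We show that $f^e$ is convex. Let $w=\mu w_1+(1-\mu)w_2=(1+t)u-tv$, with $0<\mu<1$. Choose a polytope $C_0\subset C$ that contains $u,v$ and whose affine hull $W_0$ contains $w_1,w_2$. Fix $e$ in its relative interior. For $0<\varepsilon<1$, let $\ell$ be an affine function supporting $f|_{C_0}$ at the relative interior point $u_\varepsilon=(1-\varepsilon)u+\varepsilon e$.

For $z\in W_0$ and small $\delta>0$, the point $u'=u_\varepsilon+\delta(z-u_\varepsilon)$ lies in $C_0$. Hence

$$f^e(z)\ge\delta^{-1}f(u')-(\delta^{-1}-1)f(u_\varepsilon)\ge\ell(z).$$

Consequently,

$$\mu f^e(w_1)+(1-\mu)f^e(w_2)\ge(1+t)\ell(u)-t\ell(v)\ge(1+t)\frac{f(u_\varepsilon)-\varepsilon f(e)}{1-\varepsilon}-tf(v).$$

Let $\varepsilon\downarrow0$, using lower semicontinuity, and take the supremum over $u,v,t$. This proves convexity.

Under the hypothesis of (2), each $y\in V$ has a neighborhood $U$ such that $f^e$ is bounded above on $U\cap W$. Being convex, $f^e$ is Lipschitz on the intersection of $W$ with a smaller neighborhood of $y$. It thus extends to a continuous convex function on $V$, and this function is $\hat f$. □

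For $F\in\mathcal E(C)$ and $x\in C$, we write $\hat F(x,\cdot)$ for the function (2.2) associated with $f=F(x,\cdot)$. If this section is the restriction of some $\ell\in\mathcal A$, then $\hat F(x,\cdot)=\ell$ on $V$.

We call $C$ *well-positioned* if the norm has an affine majorant on $C$; compare [16]. Bounded sets are well-positioned.

**Lemma 2.3.**

1. *If $C$ is not affine, there are $c\in C$ and a unit vector $n$, with $c+n\in V$, such that $\tau(x)=\langle n,c-x\rangle$ is nonnegative and not identically zero on $C$.*
2. *Let $\tau\in\mathcal A$ be nonnegative on $C$, and let $c\in C$. If $\{x\in C:\tau(x)\le\tau(c)+1\}$ is well-positioned, so is $C$.*
3. *If $\dim H<\infty$, then $C$ is well-positioned if and only if it contains no line.*

*Proof.* (1) Take $w\in V\setminus C$, $c=P_Cw$ and $n=(w-c)/\|w-c\|$. Then $\tau\ge0$ on $C$. It cannot vanish on all of $C$, because $w\in V$ and $\tau(w)<0$.

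(2) Suppose that $\|z-c\|\le\beta+\langle q,z-c\rangle$ on the given slice. For $x\in C$, apply this to $z=c+(x-c)/(1+\tau(x))$. We obtain $\|x-c\|\le\beta(1+\tau(x))+\langle q,x-c\rangle$.

(3) The norm has no affine majorant on a line. If $C$ contains no line, its recession cone is pointed, so some $q$ satisfies $\langle q,e\rangle\ge2$ for all unit recession directions $e$. Then $\|x\|-\langle q,x\rangle$ is bounded above on $C$. Otherwise a normalized unbounded sequence would yield such a direction with $\langle q,e\rangle\le1$. □

## 3. Main Results

We first construct a saddle function that is finite everywhere. Call two pairs $(x,\ell),(z,m)\in H\times\mathcal A$ *compatible* if

$$\ell(z)+m(x)\le0.$$

A *monotone system* is a set in which any two pairs, equal or not, are compatible. It is *tame* if for each $y\in H$ there is $a_y\in\mathcal A$ such that $\ell(y)\le a_y(x)$ for all its pairs $(x,\ell)$. Adding a bounded set of pairs does not affect this last condition, since we may add a constant to $a_y$.

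The use of skew-symmetric saddle functions comes from Krauss [14], and the maximality argument below is akin to that of Svaiter [17]. The point here is to obtain finite values on all of $H\times H$.

**Theorem 3.1.** *Let $\mathcal M_0$ be a tame monotone system. There is a locally Lipschitz function $K:H\times H\to\mathbb R$, convex in its second variable, such that*

$$K(x,y)=-K(y,x)\quad\forall x,y\in H,\qquad \ell\le K(x,\cdot)\quad\forall(x,\ell)\in\mathcal M_0. \tag{3.1}$$

*Proof.* Write $a_y=\langle q_y,\cdot\rangle+\beta_y$, and put

$$m_y=-a_y-|\beta_y|-\tfrac12\|q_y\|^2-\tfrac12\|y\|^2.$$

Since $m_y\le-a_y$, the pair $(y,m_y)$ is compatible with every member of $\mathcal M_0$. Since $m_y(z)\le\frac12\|z\|^2-\frac12\|y\|^2$, the pairs $(y,m_y)$ are compatible with each other. By Zorn's lemma, they lie together with $\mathcal M_0$ in a maximal monotone system $\mathcal M$.

By maximality, a pair $(x,\ell)$ belongs to $\mathcal M$ if it is compatible with all members of $\mathcal M$ and $\ell(x)\le0$. It follows that $\mathcal M$ is convex. Indeed, compatibility with a fixed pair is an affine condition, and a convex combination $(x,\ell)=\sum_i\mu_i(x_i,\ell_i)$ of members satisfies $\ell(x)=\sum_{i,j}\mu_i\mu_j\ell_i(x_j)\le0$.

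Define

$$K(x,y)=\sup\{\ell(y):(x,\ell)\in\mathcal M\}.$$

Then $m_x(y)\le K(x,y)\le-m_y(x)$, so $K$ is real valued. It is convex in $y$ and concave in $x$, and $K(x,y)+K(y,x)\le0$.

Next we prove local boundedness. Let $E_k$ be the set of $x$ for which $(x,\ell)\in\mathcal M$ for some $\ell$ with $\|\ell\|\le k$. Suppose that $x_i\in E_k$ and $x_i\to x$. Along a subsequence the corresponding $\ell_i$ converge weakly to some $\ell$, and $\ell_i(x_i)\to\ell(x)$. Thus $(x,\ell)\in\mathcal M$, and $E_k$ is closed.

By Baire's theorem, some $E_k$ contains a closed ball with center $z_0$ and radius $2\rho>0$. If $\|x'-x\|\le\rho$, then $x'$ is the midpoint of $2x-z_0$ and a point of this ball. Concavity gives

$$K(x',y)\ge\tfrac12m_{2x-z_0}(y)-\tfrac k2(1+\|y\|).$$

So $K$ is locally bounded below. It is locally bounded above because $K(x,y)\le-K(y,x)$. Being concave-convex, it is locally Lipschitz.

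Finally, fix $x$. If $\ell$ is an affine minorant of the continuous convex function $-K(\cdot,x)$, then $(x,\ell)$ is compatible with all of $\mathcal M$. Choose $\ell$ to support this function at $x$, so that $\ell(x)=-K(x,x)\ge0$. Then $(x,\ell-\ell(x))\in\mathcal M$, whence $K(x,x)=0$.

Now every affine minorant $\ell$ of $-K(\cdot,x)$ has $\ell(x)\le0$, and so $(x,\ell)\in\mathcal M$. Taking the supremum over these minorants gives $K(x,y)\ge-K(y,x)$. This proves (3.1). □

The function $K$ belongs to $\mathcal E(H)$, but in our application it only dominates $F$. The next theorem lowers it to an extension while keeping (A3).

**Theorem 3.2.** *Let $F\in\mathcal E(C)$. For each $x\in C$, let $f_x:H\to\mathbb R$ be a continuous convex function equal to $F(x,\cdot)$ on $C$. Suppose that, for every $y\in H$, the function $x\mapsto f_x(y)$ has an affine majorant on $C$. Then $F$ has an extension $G$ with $G(x,\cdot)\ge f_x$ for all $x\in C$. Moreover, $G$ can be chosen continuous in each of these cases:*

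- *(a) $C$ is bounded and $F$ is uniformly continuous;*
- *(b) $\dim H<\infty$ and $F$ is continuous.*

*Proof.* By (A2) and the hypothesis,

$$\mathcal M_0=\{(x,\ell):x\in C,\ \ell\le f_x\}$$

is a tame monotone system. Let $K$ be any function with the properties in Theorem 3.1. Then $K(x,\cdot)\ge f_x$ for $x\in C$.

*Step 1. Construction of an extension.* Put

$$K'(x,y)=\inf_{0<s\le1}\frac{K(x,x+s(y-x))}{s}. \tag{3.2}$$

This is the directional derivative of $K(x,\cdot)$ at $x$ in the direction $y-x$. It is real valued, convex and continuous in $y$, and jointly upper semicontinuous. Also $K'\le K$ and $K'(x,x)=0$.

We apply Minty's argument. For $x,c\in C$, $0<s<1$ and $x_s=x+s(c-x)$,

$$0=F(x_s,x_s)\le sF(x_s,c)+(1-s)F(x_s,x)\le sF(x_s,c)-(1-s)K(x,x_s).$$

Hence $F(x_s,c)\ge(1-s)K'(x,c)$, and (A3) yields

$$K'(x,c)\le F(x,c),\quad\forall x,c\in C. \tag{3.3}$$

For a nonempty convex set $D\subset H$, $x\in C$ and $y\in H$, define

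$$\Phi_D(x,y)=\inf\{\theta F(x,c)+(1-\theta)K(x,z):\ 0\le\theta<1,\ c\in C,\ z\in D,\ \theta c+(1-\theta)z=y\}, \tag{3.4}$$

with $\inf\emptyset=\infty$. This function is convex in $y$. It dominates every convex function that lies below $F(x,\cdot)$ on $C$ and below $K(x,\cdot)$ on $D$. Conversely, an affine minorant of $\Phi_D(x,\cdot)$ satisfies these two inequalities, as we see by letting $\theta\to1$ and by taking $\theta=0$. In view of (3.3),

$$\max\{f_x,K'(x,\cdot)\}\le\Phi_D(x,\cdot)\ \text{ on }H,\qquad\Phi_D(x,\cdot)\le K(x,\cdot)\ \text{ on }D. \tag{3.5}$$

Write $\Phi=\Phi_H$. Taking $c=z=y$ and $\theta\to1$ in (3.4), and using (3.5), we find that $\Phi=F$ on $C\times C$.

Set $G(x,y)=\Phi(x,y)$ for $x\in C$, and $G(x,y)=K'(x,y)$ for $x\notin C$. Then $K'\le G\le K$, which gives (A1) and (A2). Each section of $G$ is finite, convex and locally bounded above, which gives (A4).

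For (A3), let $x_t=x+t(z-x)$. If $x_t\notin C$ for all small $t>0$, then

$$\limsup_{t\downarrow0}G(x_t,y)\le K'(x,y)\le G(x,y).$$

Otherwise $x_t\in C$ on an interval $[0,t_0]$ with $t_0>0$, since $C$ is closed and convex. Each expression in the infimum (3.4), evaluated at $x_t$, is then upper semicontinuous at $t=0$, by (A3) for $F$ and the continuity of $K$. Hence so is the infimum. This proves the first assertion.

*Step 2. A continuous extension exists if $F$ is continuous and $\Phi$ is lower semicontinuous on $C\times H$.* Substituting $z=(y-\theta c)/(1-\theta)$ in (3.4) exhibits $\Phi$ as an infimum of continuous functions. So $\Phi$ is continuous.

Keep $G=\Phi$ on $C\times H$. For $x\notin C$, put

$$p=P_Cx,\qquad\theta=\min\{1,\sqrt{d_C(x)}\},\qquad z=p+(x-p)/\theta,$$

and redefine

$$G(x,y)=\max\Big\{(1-\theta)\Phi(p,y)+\theta K(z,y),\ \frac{K(x,x+\theta(y-x))}{\theta}\Big\}. \tag{3.6}$$

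Both entries are convex in $y$. Both are at most $K(x,y)$, the first because $K(\cdot,y)$ is concave and the second because $K(x,\cdot)$ is convex. The second vanishes at $y=x$. Thus (A1), (A2) and (A4) hold, and $G$ is continuous on $(H\setminus C)\times H$.

Let $(x,y)\to(c,y_0)$ with $x\notin C$ and $c\in C$. Then $\theta\to0$ and $p,z\to c$, so the first entry tends to $\Phi(c,y_0)$. The quotient in (3.2) is nondecreasing in $s$. Therefore the upper limit of the second entry is at most $K'(c,y_0)\le\Phi(c,y_0)$. Hence $G$ is continuous, and in particular it satisfies (A3).

*Step 3. Case (a).* Let $(x_k,y_k)\to(x,y)$ in $C\times H$, and let $\ell$ support $\Phi(x,\cdot)$ at $y$. Choose $\theta_k\in(0,1]$ with $\theta_k\to0$ and $z_k:=x+(x_k-x)/\theta_k\to x$. Let $m_k$ support $K(z_k,\cdot)$ at $z_k$. The sequence $(m_k)$ is bounded, since $K$ is locally Lipschitz. By concavity,

$$\ell_k:=(1-\theta_k)\ell+\theta_km_k\le K(x_k,\cdot).$$

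On $C$ we have $\ell_k\to\ell$ and $F(x_k,\cdot)\to F(x,\cdot)$ uniformly. So there are $\varepsilon_k\ge0$, tending to $0$, with $\ell_k-\varepsilon_k\le F(x_k,\cdot)$ on $C$. Consequently,

$$\Phi(x_k,y_k)\ge\ell_k(y_k)-\varepsilon_k\longrightarrow\Phi(x,y),$$

and Step 2 applies.

*Step 4. Case (b).* Here we choose $K$ by exhaustion. Let $U_j=\{x:\|x\|\le j\}$. Given a tame monotone system $\mathcal M_{j-1}\supset\mathcal M_0$, let $K_j$ be provided by Theorem 3.1. Let $\Phi_j$ be the function (3.4) for $K_j$ and $D=U_{j+1}$. Put $\mathcal M_j=\mathcal M_{j-1}\cup\mathcal P_j\cup\mathcal Q_j$, where

- $\mathcal P_j$ consists of the pairs $(x,\ell)$ with $x\in C\cap U_j$ and $\ell$ supporting $\Phi_j(x,\cdot)$ at a point of $U_j$;
- $\mathcal Q_j$ consists of the pairs $(z,m)$ with $z\in U_{j+1}$ and $m$ supporting $K_j(z,\cdot)$ at a point of $U_{j+1}$.

We check that $\mathcal M_j$ is a monotone system. Members $(x,\ell)$ of $\mathcal M_0\cup\mathcal P_1\cup\dots\cup\mathcal P_j$ have $x\in C$ and $\ell\le F(x,\cdot)$ on $C$, so they are compatible by (A2). Members of $\mathcal M_{j-1}\cup\mathcal Q_j$ have $\ell\le K_j(x,\cdot)$, so they are compatible too. If $(x,\ell)\in\mathcal P_j$ and $(z,m)\in\mathcal Q_i$ with $i\le j$, then $z\in U_{j+1}$, and

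$$\ell(z)+m(x)\le K_j(x,z)+K_j(z,x)=0.$$

Since $\dim H<\infty$, the function $K_j$ is Lipschitz on bounded sets. By (3.5), $\Phi_j$ is bounded on $(C\cap U_j)\times U_{j+1}$. Hence $\mathcal P_j$ and $\mathcal Q_j$ are bounded, and $\mathcal M_j$ is tame. The induction can therefore continue.

The pairs in $\mathcal Q_j$ force $K_{j+1}\ge K_j$ on $U_{j+1}\times U_{j+1}$, and skew-symmetry turns this into equality. Thus $K=\lim_jK_j$ exists and has the properties in Theorem 3.1 for every $\mathcal M_j$. For this $K$,

$$\Phi=\Phi_j\quad\text{on }(C\cap U_j)\times U_j. \tag{3.7}$$

Indeed, $\Phi\le\Phi_j$ there because $K=K_j$ on $U_{j+1}\times U_{j+1}$. The reverse inequality holds because $\ell\le\Phi(x,\cdot)$ for all $(x,\ell)\in\mathcal P_j$.

Let $(x_k,y_k)\to(x,y)$ in $C\times H$, with all these points in $U_j\times U_j$. Let $\ell$ support $\Phi(x,\cdot)$ at $y$, and fix $\varepsilon>0$. Put $h_k=F(x_k,\cdot)-\ell$. Choose $M\ge0$ with $h_k(x)\le M$ for all $k$, and set $R=(M+\varepsilon)/\varepsilon$.

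By compactness, for large $k$ we have $h_k(c)\ge-\varepsilon$ whenever $c\in C$ and $\|c-x\|\le R$. If $c\in C$ and $\|c-x\|>R$, convexity with $\mu=R/\|c-x\|$ gives

$$-\varepsilon\le h_k(x+\mu(c-x))\le M+\mu h_k(c),$$

so that $h_k(c)\ge-\varepsilon\|c-x\|$. Thus, for large $k$,

$$F(x_k,c)\ge\ell(c)-\varepsilon(1+\|c-x\|)\ \text{ on }C,\qquad K(x_k,z)\ge\ell(z)-\varepsilon\ \text{ on }U_{j+1}.$$

If $y_k=\theta c+(1-\theta)z$ with $z\in U_{j+1}$, then $\theta\|c-x\|\le3j+1$. By (3.7), we obtain $\Phi(x_k,y_k)\ge\ell(y_k)-(3j+2)\varepsilon$. So $\Phi$ is lower semicontinuous, and Step 2 completes the proof. □

We can now answer the question posed in the introduction.

**Theorem 3.3.** *Let $F\in\mathcal E(C)$.*

1. *$F$ has an extension if and only if, for every $y\in V$, there is $a_y\in\mathcal A$ such that*
$$\hat F(x,y)\le a_y(x),\quad\forall x\in C. \tag{3.8}$$
2. *Suppose that $EP(F)\ne\emptyset$. Then $F$ has an extension $G$ with $EP(G)=EP(F)$ if and only if the functions $a_y$ in (3.8) can be chosen nonnegative on $EP(F)$. In that case, given a bounded set $Z\subset H$ and $r_0>0$, one can also require*
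$$T_r^Gw=T_r^Fw,\quad\forall w\in Z,\ r\ge r_0. \tag{3.9}$$
3. *In cases (a) and (b) of Theorem 3.2, the extensions in (1) and (2) can be chosen continuous.*

*Proof.* Let $G$ be an extension, let $y\in V$, and let $-a_y$ be an affine minorant of $G(y,\cdot)$. By Lemma 2.2(1) and (A2),

$$\hat F(x,y)\le G(x,y)\le-G(y,x)\le a_y(x),\quad\forall x\in C. \tag{3.10}$$

If $x\in EP(F)=EP(G)$, this also gives $a_y(x)\ge G(x,y)\ge0$. Both conditions are therefore necessary.

Conversely, assume (3.8). By Lemma 2.2(2), the functions $f_x=\hat F(x,P_V\,\cdot)$ satisfy the hypotheses of Theorem 3.2. This proves (1).

Assume the condition in (2), and fix $x_0\in EP(F)$. Let

$$\Gamma_0=\big\{\big(T_r^Fw,\ (w-T_r^Fw)/r\big):\ w\in Z,\ r\ge r_0\big\},\qquad\Gamma=\Gamma_0\cup\big(EP(F)\times\{0\}\big).$$

The set $\Gamma_0$ is bounded, because $\|T_r^Fw-x_0\|\le\|w-x_0\|$. By (2.1), each $(x,q)\in\Gamma$ satisfies $\langle q,\cdot-x\rangle\le F(x,\cdot)$ on $C$. Hence, with $\sup\emptyset=-\infty$,

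$$f_x(y)=\max\Big\{\hat F(x,P_Vy),\ \sup_{q:\,(x,q)\in\Gamma}\langle q,y-x\rangle\Big\}$$

is a continuous convex extension of $F(x,\cdot)$.

As a function of $x$, it is majorized by $a_{P_Vy}$ plus a sufficiently large constant. Indeed, the sign condition handles $EP(F)\times\{0\}$, and $\Gamma_0$ is bounded. Let $G_0$ be the extension given by Theorem 3.2, and put

$$G(x,y)=G_0(x,y)+d_C(y)-d_C(x).$$

This is again an extension, and $G(x,\cdot)\ge\langle q,\cdot-x\rangle$ on $H$ for all $(x,q)\in\Gamma$. It follows that $EP(F)\subset EP(G)$, and (3.9) follows from the uniqueness in Lemma 2.1.

If $z\in EP(G)$, then

$$0\le G(z,x_0)\le-G_0(x_0,z)-d_C(z)\le-d_C(z).$$

So $z\in C$, and therefore $z\in EP(F)$. This proves (2). Assertion (3) follows from Theorem 3.2 and the continuity of $d_C$. □

The criterion leads to an exact description of how fast the Lipschitz constants of the sections may grow.

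**Theorem 3.4.** *Let $L:C\to[1,\infty)$ be continuous. The following are equivalent:*

1. *every $F\in\mathcal E(C)$ such that $F(x,\cdot)$ is $L(x)$-Lipschitz for each $x\in C$ has an extension;*
2. *$C$ is affine, or $L$ has an affine majorant on $C$.*

*When these hold and such an $F$ has $EP(F)\ne\emptyset$, the extension can be chosen with the same solution set.*

*Proof.* Suppose that $C$ is affine. Then $V=C$ and $\hat F=F$. The inequality $F(x,y)\le-F(y,x)$ gives (3.8), and any majorant of $F(\cdot,y)$ is nonnegative on $EP(F)$.

Suppose instead that $L\le a$ on $C$ with $a\in\mathcal A$, and fix $x_0\in C$. The function $y\mapsto\inf_{c\in C}\{F(x,c)+L(x)\|y-c\|\}$ is a Lipschitz convex extension of $F(x,\cdot)$. By Lemma 2.2(1),

$$\hat F(x,y)\le F(x,x_0)+L(x)\|y-x_0\|\le-F(x_0,x)+a(x)\|y-x_0\|.$$

This gives (3.8). If $EP(F)\ne\emptyset$, take $x_0\in EP(F)$ and the nonnegative majorant $\|y-x_0\|\,a$. In both cases Theorem 3.3 applies.

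Conversely, assume (1), and suppose that $C$ is not affine. Take $c$ and $\tau$ from Lemma 2.3(1), and $b\in C$ with $\tau(b)>0$. Define

$$F(x,y)=\max\big\{e^{-\tau(x)}(\tau(x)-\tau(y)),\ \ 1-e^{-\tau(x)}-L(x)\tau(y)\big\}.$$

On $C\times C$ both entries are at most $e^{-\tau(y)}-e^{-\tau(x)}$, and the first vanishes at $y=x$. Thus $F$ is a continuous member of $\mathcal E(C)$, and $F(x,\cdot)$ is $L(x)$-Lipschitz.

If $\tau(x)>0$, the second entry is strictly larger than the first at $y=c$. It therefore equals $F(x,y)$ on an initial part of the segment from $c$ to $b$. Extrapolating along this segment, we obtain

$$\hat F(x,2c-b)\ge1-e^{-\tau(x)}+L(x)\tau(b)\ge L(x)\tau(b).$$

By Theorem 3.3, $L$ has an affine majorant on $\{x\in C:\tau(x)>0\}$. This set is dense in $C$ and $L$ is continuous, so (2) follows. □

Taking $L(x)=1+\|x\|^p$, we obtain three regimes.

**Corollary 3.5.** *Let $p\ge0$, and consider the bifunctions $F\in\mathcal E(C)$ whose sections are $k(1+\|x\|^p)$-Lipschitz for some constant $k$.*

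1. *If $p=0$, all of them extend.*
2. *If $0<p\le1$, all of them extend if and only if $C$ is affine or well-positioned.*
3. *If $p>1$, all of them extend if and only if $C$ is affine or bounded.*

*Proof.* Positive multiples of an extendable bifunction are extendable, so Theorem 3.4 applies. This gives (1) and the sufficiency in (2) and (3). For the necessity, suppose that $\|x\|^p\le a(x)$ on $C$, with $a\in\mathcal A$ and $p>0$. Then $a\ge0$ on $C$, and its sublevel sets in $C$ are bounded. By Lemma 2.3(2), $C$ is well-positioned. If $p>1$, the same inequality forces $C$ to be bounded. □

The middle regime already appears for variational inequalities.

**Corollary 3.6.** *The bifunction $F_A$ has an extension for every Lipschitz monotone $A:C\to H$ if and only if $C$ is affine or well-positioned.*

*Proof.* Sufficiency is Corollary 3.5 with $p=1$. For necessity, suppose that $C$ is not affine, and take $c,n,\tau$ from Lemma 2.3(1). Write $x\in C$ as $x=c+s-tn$, where $s\perp n$ and $t=\tau(x)\ge0$. Let $u$ be the projection of $s$ onto the ball with center $0$ and radius $t$. Put

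$$\rho=\|s-u\|=\max\{\|s\|-t,0\},\qquad Ax=u+\rho n.$$

The mapping $A$ is Lipschitz. For a second point $x'$, with the corresponding notation, we have

$$\langle u-u',s-u\rangle\ge(t-t')\rho,\qquad\langle u'-u,s'-u'\rangle\ge(t'-t)\rho'.$$

Adding these inequalities gives

$$\langle Ax-Ax',x-x'\rangle=\langle u-u',s-s'\rangle-(\rho-\rho')(t-t')\ge\|u-u'\|^2.$$

So $A$ is monotone. For $t\le1$,

$$\hat F_A(x,c+n)=-\langle u,s\rangle+(1+t)\rho\ge\|s\|-t-t^2\ge\|x-c\|-3.$$

If $F_A$ extends, Theorem 3.3 shows that $\{x\in C:\tau(x)\le1\}$ is well-positioned. By Lemma 2.3(2), so is $C$. □

An extension may exist although every extension loses solutions.

**Corollary 3.7.** *Consider the property that every extendable $F\in\mathcal E(C)$ with $EP(F)\neq\emptyset$ has an extension with the same solution set. It holds if $C$ is affine or well-positioned. It fails if $C$ is not affine and contains a line. In finite dimensions, it therefore holds exactly when $C$ is affine or contains no line.*

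*Proof.* The affine case was treated in the proof of Theorem 3.4, without using a Lipschitz bound. On a well-positioned set, every affine function lies below a nonnegative affine function, so Theorem 3.3(2) applies.

Suppose that $C$ is not affine and contains a line with unit direction $e$. Take $c,n,\tau$ from Lemma 2.3(1). Then $c+\mathbb Re\subset C$, and $\tau$ vanishes on this line. Put $\sigma(x)=\langle e,x-c\rangle$ and

$$F(x,y)=\sigma(x)\tau(y)-\sigma(y)\tau(x).$$

The same formula defines an extension of $F$. Moreover, $c+se\in EP(F)$ for all $s\ge0$, while $\hat F(c+se,c+n)=-s$ for all $s\in\mathbb R$. Every affine majorant of $-s$ on $\mathbb R$ has slope $-1$, so none is nonnegative on $[0,\infty)$. Theorem 3.3(2) excludes an extension with the same solution set. The last assertion follows from Lemma 2.3(3). □

Finally, we return to (1.3), which uses $F$ only through its resolvents. These can be reproduced on a bounded set even when $F$ has no extension.

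**Corollary 3.8.** *Let $F\in\mathcal E(C)$ with $EP(F)\ne\emptyset$, let $Z\subset H$ be bounded, and let $r_0>0$. There is a continuous $K\in\mathcal E(H)$ with $EP(K)=EP(F)$ and $T_r^Kw=T_r^Fw$ for all $w\in Z$ and $r\ge r_0$.*

*Proof.* Fix $x_0\in EP(F)$ and $\rho>0$ with $\rho\ge2\sup_{w\in Z}\|w-x_0\|/r_0$. Consider the pairs $(x,\langle q,\cdot-x\rangle)$ with $x\in C$, $\|q\|\le\rho$ and $\langle q,\cdot-x\rangle\le F(x,\cdot)$ on $C$. By (A2), they form a monotone system. It is tame, since

$$\langle q,y-x\rangle\le\rho\|y-x_0\|+F(x,x_0)\le\rho\|y-x_0\|.$$

Let $K$ be given by Theorem 3.1. By (2.1), $T_r^Kw=T_r^Fw$ whenever $\|w-T_r^Fw\|\le\rho r$. This covers all $w\in Z$ with $r\ge r_0$. It also covers each fixed $w\in H$ for large $r$, so Lemma 2.1 gives $EP(K)=EP(F)$. □

Thus, if $EP(F)\ne\emptyset$ and $\inf_nr_n>0$, every bounded orbit of the constrained version of (1.3) is an orbit of (1.3) for a whole-space bifunction with the same solution set. This supplies the passage from $H$ to $C$ needed in [5, Corollary 3.4]. As (1.4) shows, it cannot in general be made by extending $F$.

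**Remark 3.9.** Two refinements in infinite dimensions are not settled here. We do not know whether every continuous extendable bifunction has a continuous extension. Nor do we decide the property in Corollary 3.7 for sets that contain no line and are not well-positioned.
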